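\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\Q}{\mathcal Q}
\newcommand{\risk}{\mathcal R}
\newcommand{\Po}{\mathcal P_0}
\newcommand{\Pn}{\widehat{\mathcal P}}
\newcommand{\sol}{\widehat\theta}
\newcommand{\exc}{\mathcal E}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\sign}{sign}

\title{Optimal rates for asymmetric compressive learning\\ from quantized sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

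\begin{document}
\maketitle

\begin{abstract}
In asymmetric compressive learning, a dataset is summarized by the average of cheap features, such as one-bit random Fourier features. A model is then fitted to this sketch as if the features had not been distorted. Schellekens and Jacques proved that, for a sketch of size $m$, the mismatch adds a term of order $m^{-1/4}$ to the excess risk bound. They left open whether this is tight, and whether the term can be tied to the complexity of the model rather than to that of the data domain.

We settle both points. First, with the same sketch, decoder and hypotheses, we obtain the rate $m^{-1/2}$, up to a logarithm, for k-means and Gaussian mixtures. For any task and any fixed dataset, our bound depends on the entropy of the model set alone. We then determine the exact order of the term for k-means with $K$ separated centroids in dimension $d\geq\log K$. It scales as $K\sqrt{d/m}$ when the weights are free and as $Kd/m$ when they are equal, with matching lower bounds for one-bit sketches. Finally, we observe that stratifying the dither gives the rate $m^{-1}$ for every task.
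\end{abstract}

\begin{IEEEkeywords}
Compressive statistical learning, quantization, dithering, k-means, excess risk, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

A dataset that is too large to be stored, or that is scattered over many sensors, can still be averaged. \emph{Compressive learning} (CL) builds on this fact \cite{GBKTa}. It keeps only the mean of a feature map $\Phi:\bb R^d\to\bb C^m$ over the samples, called the \emph{sketch}, and looks for a model with the same mean. With random Fourier features \cite{RR}, this principle applies to k-means and to Gaussian mixture modeling (GMM) \cite{CKM,GBKTb}. Its excess risk is bounded by a quantity $\eta$, made of a modeling error and a sampling error, as soon as a Lower Restricted Isometry Property (LRIP) holds with some constant $\gamma$.

Sensors would rather compute and send the signs of the Fourier features, whereas the optimizer needs smooth features. \emph{Asymmetric} CL (ACL) serves both needs: it sketches with a distorted map $\Psi$ and fits with $\Phi$ \cite{QCKM,SJ}. Schellekens and Jacques \cite{SJ} proved that, for k-means and GMM and up to logarithms, its excess risk is at most
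\begin{equation}\label{eq:old}
\eta+O\big(\gamma\,(d/m)^{1/4}\big).
\end{equation}
To our knowledge this is still the best guarantee for the scheme. Under it, halving the price of quantization takes sixteen times more bits. Its proof also goes through a covering of the data domain, and the conclusion of \cite{SJ} asks for a bound in terms of the model set instead.

The exponent $1/4$ comes from bounding the effect of the distortion by the same amount for all candidate models. The decoder, however, only compares models with each other, and two nearby models are affected in nearly the same way. We exploit this, and for k-means we determine how far it leads.

\textbf{Contributions:} Table~\ref{tab:results} summarizes the results, and Sec.~\ref{sec:background} recalls the setting.

In Sec.~\ref{sec:generic} we replace the Limited Projected Distortion (LPD) property of \cite{SJ} by a weaker, \emph{relative} one, and show that it still controls the excess risk.

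In Sec.~\ref{sec:periodic} we prove this property for every bounded periodic distortion and every frequency matrix. The second term of \eqref{eq:old} becomes $\gamma\sqrt{Kd/m}$ for mixtures of $K$ components, uniformly over datasets as in \cite{SJ}. For a fixed dataset, the data domain plays no role. We also show what a stratified dither gains.

In Sec.~\ref{sec:kmeans} we refine the analysis for k-means with separated centroids of norm at most $R$, where one can take $\gamma$ of order $R^2\sqrt K$. For the equal-weight model of \cite[Table II]{SJ}, the added term drops from $R^2(K^2d/m)^{1/4}$ to $K(d+\log K)/m$.

In Sec.~\ref{sec:lower} we prove that our two k-means rates are optimal for the ACL decoder with independent dithers. We conclude in Sec.~\ref{sec:conclusion}.

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
Task & Datasets & From \cite{SJ} & This work & \\
\midrule
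Any model set $\G$ & fixed & $\gamma(\cl H(\Sigma)/m)^{1/4}$ & $\gamma(\cl H(\G)/m)^{1/2}$ & Thm.~\ref{thm:general}\\
k-means, GMM & all in a box & $\gamma(d/m)^{1/4}$ & $\gamma(Kd/m)^{1/2}$ & Cor.~\ref{cor:mixtures}\\
Separated k-means, free weights & fixed & $R^2(K^2d/m)^{1/4}$ & $R^2(K^2d/m)^{1/2}$, optimal & Thms.~\ref{thm:kmeans}, \ref{thm:lowerfree}\\
Separated k-means, equal weights & fixed & $R^2(K^2d/m)^{1/4}$ & $Kd/m$, optimal & Thms.~\ref{thm:kmeans}, \ref{thm:lowerequal}\\
Separated k-means, equal weights & all in a box & $R^2(K^2d/m)^{1/4}$ & $R^2K^2d/m$ & Cor.~\ref{cor:fast}\\
Any $\G$, stratified dither on $m_0$ frequencies & all & --- & $\gamma\, m_0/m$ & Prop.~\ref{prop:strat}\\
\bottomrule
\end{tabular}
\caption{Term added to $\eta$, without constants and logarithms. Here $\cl H$ is a metric entropy and $\Sigma$ is the data domain.}
\label{tab:results}
\end{table}

\section{Background and problem statement}\label{sec:background}

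\textbf{Notations and definitions:} We write $\|\cdot\|$ for Euclidean and operator norms, $\langle u,v\rangle=\sum_j u_j\bar v_j$, and $\bb B$ for the unit ball of $\bb R^d$. The scalars $C,c>0$ are absolute constants that may change from line to line. The entropy $\cl H_r(T)$ is the logarithm of the smallest size of an $r$-net of $T$ contained in $T$. For a finite signed measure $\nu$ and a function $g$,
\[
\varphi_\nu(\omega):=\int e^{\im\omega^\top x}\ud\nu(x),\qquad (g*\nu)(y):=\int g(y-x)\ud\nu(x),\qquad
\|g\|_{k,U}:=\max_{0\leq i\leq k}\ \sup_{y\in U}\|\nabla^ig(y)\|.
\]
Failure probabilities satisfy $0<\delta\leq1/2$. Risks are assumed finite and minima attained. Our statements hold for every minimizer.

\subsection{Compressive learning}

A task is a loss $\ell(x,\theta)$, $\theta\in\Theta$, with risk $\risk(\theta;\cl P)=\int\ell(x,\theta)\ud\cl P(x)$. Let $\Po$ be the data distribution, $\theta^*$ a minimizer of $\risk(\cdot;\Po)$, and $\Pn$ the empirical distribution of the dataset. Each $\theta$ is associated with a distribution $\cl P_\theta$ such that $\theta$ minimizes $\risk(\cdot;\cl P_\theta)$. These distributions form the \emph{model set} $\G$. For k-means, $\cl P_\theta=\sum_k\alpha_k\delta_{c_k}$ and $\ell(x,\theta)=\min_k\|x-c_k\|^2$. For GMM, $\cl P_\theta=\sum_k\alpha_k\cl N(c_k,\Gamma_k)$ and $\ell$ is the negative log-density.

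Given frequencies $\Omega=(\omega_1,\dots,\omega_m)$ and a dither $\xi\in[0,2\pi)^m$, let $\Phi(x)=m^{-1/2}\exp(\im(\Omega^\top x+\xi))$ and $\A\nu=\int\Phi\ud\nu$. The LRIP with constant $\gamma$ reads
\[
\|\Q-\Q'\|_\risk:=\sup_{\theta\in\Theta}|\risk(\theta;\Q)-\risk(\theta;\Q')|\leq\gamma\|\A(\Q-\Q')\|\qquad\text{for all }\Q,\Q'\in\G .
\]
It does not depend on $\xi$. Under the LRIP, the excess risk of symmetric CL is at most $\eta:=\inf_{\Q\in\G}\eta(\Q)$ \cite{GBKTa}, where
\[
\eta(\Q):=2\|\Po-\Q\|_\risk+4\gamma\|\A(\Po-\Q)\|+4\gamma\|\A(\Po-\Pn)\|.
\]
This is the same $\eta$ as in \cite[Thm.~1]{SJ}.

\subsection{Asymmetric CL with periodic features}

Let $f:\bb R\to\bb C$ be bounded, measurable and $2\pi$-periodic, with Fourier coefficients $F_0=0$ and $F_1\neq0$. The normalized features are $\Psi(x)=m^{-1/2}f(\Omega^\top x+\xi)/F_1$. The main example is the one-bit quantizer $q(t)=\sign(\cos t)+\im\sign(\sin t)$. The ACL solution and its excess risk are
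\begin{equation}\label{eq:acl}
\sol\in\arg\min_{\theta\in\Theta}\Big\|\int\Psi\ud\Pn-\A\cl P_\theta\Big\|,\qquad \exc:=\risk(\sol;\Po)-\risk(\theta^*;\Po).
\end{equation}
Set
\[
h(t):=f(t)/F_1-e^{\im t},\qquad \rho(t):=e^{-\im t}h(t),\qquad C_f:=1+\|f\|_\infty/|F_1| .
\]
Then $|h|\leq C_f$ and $\rho$ has mean zero. The \emph{distortion} of the sketch is $\mathbf e=\mathbf e(\Pn):=\int(\Psi-\Phi)\ud\Pn$, and $\|\mathbf e\|\leq C_f$. For every signed measure $\nu$,
\begin{equation}\label{eq:pairing}
\langle \mathbf e,\A\nu\rangle=\frac1m\sum_jZ_j\,\overline{\varphi_\nu(\omega_j)},\qquad
\|\A\nu\|^2=\frac1m\sum_j|\varphi_\nu(\omega_j)|^2,\qquad
Z_j:=\int e^{\im\omega_j^\top x}\rho(\omega_j^\top x+\xi_j)\ud\Pn(x).
\end{equation}
Unless stated otherwise, the $\xi_j$ are i.i.d.\ uniform and independent of $\Omega$. A dataset is called \emph{fixed} if it does not depend on $(\Omega,\xi)$, which is the usual situation. In that case, given $\Omega$, the $Z_j$ are independent, centered and bounded by $C_f$.

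Following \cite{Waves}, $f$ is \emph{mean Lipschitz} with constant $L_f$ if $\frac1{2\pi}\int_0^{2\pi}\sup_{|u|\leq r}|f(t+u)-f(t)|\ud t\leq L_fr$ for $0<r\leq\pi$. The one-bit and modulo maps of \cite{SJ} have this property. It passes to $h$ with constant $L_h:=1+L_f/|F_1|$.

\textbf{Previous work:} The LPD with error $\epsilon_0$ asks that $|\langle\mathbf e,\A\Q\rangle|\leq\epsilon_0$ for all $\Q\in\G$. It originates in quantized compressive sensing \cite{XJ}. Together with the LRIP it gives $\exc\leq\eta+4\gamma\sqrt{\epsilon_0}$ \cite[Prop.~1]{SJ}. If $f$ is mean Lipschitz, and both the data and the models are essentially supported in a compact set $\Sigma$, then $\epsilon_0^2$ is of order $\cl H(\Sigma)/m$ \cite[Prop.~2]{SJ}. This gives \eqref{eq:old}, with a further term for the Gaussian tails in the case of GMM \cite[Cor.~1]{SJ}. The LRIP itself has been established for separated mixtures when $m$ is of order $K^2d$ up to logarithms, first with weighted features \cite{GBKTb} and then without weights \cite{BG}. Other quantizers of Fourier features have been studied for kernel approximation, see \cite{ZKCS}.

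Several of our tools are borrowed. Localizing the noise is classical for least squares \cite{vdG}, and it underlies the analysis of the Lasso with nonlinear observations \cite{PV,GS}. We handle the jumps of $f$ as in \cite{Waves}. The splitting into dipoles and the coherence argument of Lemma~\ref{lem:dipoles} come from \cite{GBKTb,BG}. The uniform approximation of a kernel and its derivatives by random features is used in \cite{PKP}.

\section{A generic guarantee from a relative LPD}\label{sec:generic}

We let the tolerated distortion grow with the distance between the two models that are compared.

\begin{definition}[Relative LPD]
A dataset satisfies the \emph{rLPD} with error $\epsilon>0$ if
\[
\re\langle\mathbf e,u\rangle\leq\epsilon\max\{\|u\|,2\epsilon\}\qquad\text{for all }u=\A(\Q'-\Q),\quad \Q,\Q'\in\G .
\]
\end{definition}

The LPD with error $\epsilon_0$ implies the rLPD with error $\sqrt{\epsilon_0}$. We call a task \emph{exact} if $\ell\geq0$ and $\risk(\theta;\cl P_\theta)=0$ for all $\theta$, as is the case for k-means.

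\begin{lemma}\label{lem:basic}
For $\Q\in\G$, let $\nu=\cl P_{\sol}-\Q$, $t=\|\A\nu\|$ and $b=\|\A(\Pn-\Q)\|$. Then
\begin{equation}\label{eq:basic}
t^2\leq2bt+2\re\langle\mathbf e,\A\nu\rangle .
\end{equation}
Under the LRIP, $\exc\leq2\|\Po-\Q\|_\risk+2\gamma t$. If moreover the task is exact, then
\begin{equation}\label{eq:exact}
\exc\leq\eta(\Q)+\risk(\sol;\Q)\,\mathbf 1_{\{t>4b\}} .
\end{equation}
\end{lemma}
\begin{proof}
Let $v=\A(\Pn-\Q)+\mathbf e$. Optimality in \eqref{eq:acl} gives $\|v-\A\nu\|^2\leq\|v\|^2$, and \eqref{eq:basic} follows by expanding the square. Next,
\[
\exc\leq2\|\Po-\Q\|_\risk+\risk(\sol;\Q)-\risk(\theta^*;\Q).
\]
Replacing $\Q$ by $\cl P_{\sol}$ changes each of the last two risks by at most $\gamma t$, and makes their difference nonpositive. This proves the second claim.

For an exact task, the difference is at most $\risk(\sol;\Q)=\risk(\sol;\Q)-\risk(\sol;\cl P_{\sol})\leq\gamma t$. Now \eqref{eq:exact} follows from $2\|\Po-\Q\|_\risk+4\gamma b\leq\eta(\Q)$.
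\end{proof}

\begin{proposition}[rLPD implies excess risk control]\label{prop:generic}
Assume the LRIP with constant $\gamma$ and the rLPD with error $\epsilon$.
\begin{itemize}
\item[(i)] We have $\exc\leq\eta+4\gamma\epsilon$.
\item[(ii)] If the task is exact, and $\Q\in\G$ satisfies $\risk(\theta;\Q)\leq\beta\|\A(\cl P_\theta-\Q)\|^2$ for all $\theta$, then $\exc\leq\eta(\Q)+16\beta\epsilon^2$.
\end{itemize}
\end{proposition}
\begin{proof}
If $t\geq2\epsilon$, then \eqref{eq:basic} gives $t\leq2b+2\epsilon$. Otherwise this bound is trivial. Hence $\exc\leq\eta(\Q)+4\gamma\epsilon$ for every $\Q$, which is (i). If $t>4b$, the same bound gives $t<4\epsilon$, and (ii) follows from \eqref{eq:exact}.
\end{proof}

With $\epsilon=\sqrt{\epsilon_0}$, part (i) is \cite[Prop.~1]{SJ}. We show next that a much smaller $\epsilon$ is available.

\section{Proving the relative LPD for periodic features}\label{sec:periodic}

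\subsection{A bound through the entropy of the model set}

Write $\cl H(\G):=\cl H_{1/m}(\A\G)$. By \eqref{eq:pairing}, distances in $\A\G$ do not depend on $\xi$, and neither does $\cl H(\G)$.

\begin{theorem}[ACL guarantee for any task]\label{thm:general}
Fix any nonzero matrix $\Omega$, let $W=\max_j\|\omega_j\|$, and set
\[
\epsilon=8C_f\sqrt{\frac{H+\log(2/\delta)}m}.
\]
With probability at least $1-\delta$ over $\xi$, the rLPD holds with error $\epsilon$ in each of the following cases:
\begin{itemize}
\item[(a)] for a fixed dataset in $\bb R^d$, with $H=\cl H(\G)$;
\item[(b)] simultaneously for all datasets in a compact set $\Sigma$, with $H=\cl H(\G)+\cl H_{1/(mL_hW)}(\Sigma)$, if $f$ is mean Lipschitz.
\end{itemize}
In both cases, the LRIP then implies $\exc\leq\eta+4\gamma\epsilon$.
\end{theorem}
\begin{proof}
Let $J=H+\cl H(\G)+\log(2/\delta)\geq1$ and $\tau=C_f\sqrt{2J/m}$, so that $4\tau\leq\epsilon$. Choose $\G_0\subset\G$, independently of $\xi$, such that $\A\G_0$ is a minimal $1/m$-net of $\A\G$.

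(a) Let $u_0=\A(\Q'-\Q)$ with $\Q,\Q'\in\G_0$. By \eqref{eq:pairing} and Hoeffding's inequality, $\re\langle\mathbf e,u_0\rangle\leq\tau\|u_0\|$ except with probability $e^{-J}$. This holds for all $e^{2\cl H(\G)}$ pairs except with probability $\delta/2$. Every $u\in\A\G-\A\G$ is within $2/m$ of such a $u_0$. Since $2/m\leq2\tau$ and $2C_f/m\leq\tau^2$,
\begin{equation}\label{eq:net}
\re\langle\mathbf e,u\rangle\leq\tau(\|u\|+2/m)+2C_f/m\leq\tau\|u\|+3\tau^2 .
\end{equation}
This implies the rLPD with error $4\tau$.

(b) Take a minimal $1/(mL_hW)$-net of $\Sigma$. The same union bound gives \eqref{eq:net} for $\mathbf e(\delta_{x_0})$ at all points $x_0$ of this net, except with probability $\delta/2$. For one such point, let
\[
Y_j=\frac1{2C_f}\sup_{|r|\leq1/(mL_h)}\big|h(\omega_j^\top x_0+\xi_j+r)-h(\omega_j^\top x_0+\xi_j)\big|\in[0,1].
\]
These variables are independent, and $\sum_j\E Y_j\leq1/2$ by the mean Lipschitz property. Therefore $\E\exp(\sum_jY_j)\leq e^{(e-1)/2}\leq e$, and $\sum_jY_j\leq J+1$ except with probability $e^{-J}$. This holds at all net points except with probability $\delta/2$.

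For $x\in\Sigma$ with nearest net point $x_0$, we then have
\[
\|\mathbf e(\delta_x)-\mathbf e(\delta_{x_0})\|^2\leq4C_f^2(J+1)/m\leq4\tau^2 .
\]
Thus $\re\langle\mathbf e(\delta_x),u\rangle\leq3\tau\|u\|+3\tau^2\leq4\tau\max\{\|u\|,8\tau\}$. Averaging over the samples $x$ of a dataset concludes the proof.
\end{proof}

Part (a) is the type of bound requested in \cite{SJ}. It needs no data domain and no regularity of $f$. Neither part restricts the support of the models.

\emph{Remark:} A restriction on the data is necessary in (b). Let $f=q$, and draw the $\omega_j$ independently from a density. By Kronecker's theorem, $\{\Omega^\top x \bmod 2\pi: x\in\bb R^d\}$ is almost surely dense in the torus. We have $|h(0^+)|>0.8$, and $h(t+\pi/2)=\im h(t)$ away from the jumps. So, given $u\in\A\G-\A\G$, some $x$ satisfies $\re(h(\omega_j^\top x+\xi_j)\bar u_j)\geq|u_j|/2$ for all $j$. As $|u_j|\leq2/\sqrt m$, this gives $\re\langle\mathbf e(\delta_x),u\rangle\geq\|u\|^2/4$. An rLPD valid for all datasets in $\bb R^d$ therefore has error at least a quarter of the diameter of $\A\G$, however large $m$ is.

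\subsection{ACL guarantees for k-means and GMM}

\begin{corollary}\label{cor:mixtures}
Let $\G$ be any set of mixtures of $K$ Diracs, or of $K$ Gaussians with diagonal covariances bounded by $S$, with centers in a box $\Sigma$ whose sides are at most $D$. Assume the LRIP and that $f$ is mean Lipschitz. Let $L=K+\sqrt dDW+SW^2/2$. With probability at least $1-\delta$, for all datasets in $\Sigma$,
\[
\exc\leq\eta+32\gamma C_f\sqrt{\frac{4Kd\log(1+mL_hL)+\log(2/\delta)}m}.
\]
\end{corollary}
\begin{proof}
View a Dirac as a Gaussian with zero covariance. The characteristic function of a Gaussian gives
\[
\|\A(\cl N(c,\Gamma)-\cl N(c',\Gamma'))\|\leq W\|c-c'\|+W^2\|\Gamma-\Gamma'\|/2 .
\]
Changing the weights moves the sketch by at most $\|\alpha-\alpha'\|_1$. After each of the $K(2d+1)$ parameters is rescaled to $[0,1]$, the sketch is thus $L$-Lipschitz for the $\ell_\infty$ norm. Cut the parameter cube into cells of side at most $1/(mL)$, and keep one admissible parameter in each cell that has one. This gives $\cl H(\G)\leq K(2d+1)\log(1+mL)$. In the same way, $\cl H_{1/(mL_hW)}(\Sigma)\leq d\log(1+mL_hL)$. Apply Thm.~\ref{thm:general}(b).
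\end{proof}

In \cite{SJ} the frequencies satisfy $\E|\omega^\top a|\leq C_\Lambda$ for unit vectors $a$. Then $W\leq mdC_\Lambda/\delta$ with probability $1-\delta$, and $W$ enters our bound only through a logarithm. Up to logarithms, Cor.~\ref{cor:mixtures} improves on \eqref{eq:old} as soon as $m\gtrsim K^2d$, which is the size at which \cite{GBKTb,BG} provide the LRIP.

\subsection{Stratified dithers}

If the designer may choose the dither, the same sensor and decoder achieve more. The idea is that of harmonic-rejection mixers \cite{Weldon}: the harmonics of phase-shifted copies of a wave cancel.

\begin{proposition}\label{prop:strat}
Assume that $\rho$ has total variation $V_f$ over a period, and that $\Omega_0\in\bb R^{d\times m_0}$ satisfies the LRIP. Let $\Omega$ contain $r$ copies of each column of $\Omega_0$, with dithers $2\pi l/r$ for $0\leq l<r$, so that $m=rm_0$. Then $\gamma$ and $\eta$ are the same for $\Omega$ as for $\Omega_0$, and every dataset in $\bb R^d$ satisfies the rLPD with error $V_f/r$. In particular,
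\[
\exc\leq\eta+4\gamma V_f\,m_0/m .
\]
\end{proposition}
\begin{proof}
By \eqref{eq:pairing}, repeating the columns does not change $\|\A\nu\|$. Since $\rho$ has mean zero, comparing each term with the mean of $\rho$ on its own interval of length $2\pi/r$ gives $|\frac1r\sum_l\rho(t+2\pi l/r)|\leq V_f/r$ for all $t$. The average of $Z_j$ over the copies of one frequency obeys the same bound. Cauchy--Schwarz in \eqref{eq:pairing} then gives $|\langle\mathbf e,\A\nu\rangle|\leq(V_f/r)\|\A\nu\|$.
\end{proof}

For the one-bit quantizer, $V_q<14$ (App.~\ref{app:q}). We now return to independent dithers.

\section{Sharp ACL guarantees for k-means}\label{sec:kmeans}

\subsection{Assumption on the centroids and the frequencies}

We measure lengths in units of the kernel bandwidth. Let $\G_K$ be the set of mixtures of at most $K$ Diracs, with positive weights, whose atoms lie in $R\bb B$ at mutual distances at least $\Delta$. We identify $\theta$ with $\cl P_\theta$, whose atoms are the centroids. A mixture is \emph{balanced} if it has $K$ atoms, with weights in $[\frac1{2K},\frac2K]$. Fix a small absolute constant $c_0\leq10^{-3}$, then a large absolute constant $C_0$, and set $\mu=c_0/K$.

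\begin{assumption}\label{as:km}
The task is k-means with $\G\subset\G_K$ and $R\geq1$, the $\omega_j$ are i.i.d.\ $\cl N(0,I_d)$, and
\[
\Delta\geq C_0\sqrt{\log(eK)},\qquad m\geq C_0C_f^2K^2\big(d\log(emR)+\log(1/\delta)\big).
\]
\end{assumption}

The separation has the same order as in \cite{GBKTb,BG}, and so has the sketch size up to logarithms. We no longer assume the LRIP, since it follows from Assumption~\ref{as:km}. For a fixed dataset, define
\[
\kappa(y)=e^{-\|y\|^2/2},\qquad \kappa_m(y)=\frac1m\sum_j\cos(\omega_j^\top y),\qquad \sigma^2=\int\kappa*\Pn\ud\Pn\leq1,
\]
and the \emph{distortion field}
\[
g(y):=\re\langle\mathbf e,\Phi(y)\rangle=\frac1m\sum_j\re\big(Z_je^{-\im\omega_j^\top y}\big).
\]
Thus $\re\langle\mathbf e,\A\nu\rangle=\int g\ud\nu$ and $\re\langle\A\nu,\A\nu'\rangle=\int\kappa_m*\nu\ud\nu'$. The next lemma shows that the size of $g$ is governed by $\sigma$, which is of order $K^{-1/2}$ for a balanced mixture.

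\begin{lemma}\label{lem:event}
Fix a dataset and let Assumption~\ref{as:km} hold. For a fixed ball $U$ of radius $r\geq1$ and $0<\delta'\leq1/2$, with probability at least $1-\delta'$,
\begin{equation}\label{eq:field}
\|g\|_{1,U}\leq CC_f\Big(\sigma\sqrt{H'/m}+H'/m\Big),\qquad H'=d\log(er)+\log(1/\delta').
\end{equation}
Moreover, there is an event $E$ of probability at least $1-\delta/2$ on which \eqref{eq:field} holds with $U=R\bb B$ and $\delta'=\delta/10$, and
\begin{gather}
\|\kappa_m-\kappa\|_{2,2R\bb B}\leq\mu/2,\label{eq:kernel}\\
\|g\|_{2,R\bb B}\leq\mu,\qquad \|(\kappa_m-\kappa)*\Pn\|_{0,R\bb B}\leq\mu,\qquad \sigma^2\leq\|\A\Pn\|^2+1/K.\label{eq:crude}
\end{gather}
\end{lemma}
\begin{proof}
Let $h_p$ be the Fourier coefficients of $h$, so that $h_0=0$ and $\sum_p|h_p|^2\leq C_f^2$. Parseval's identity in $\xi_j$ gives $\E[|Z_j|^2\mid\omega_j]=\sum_p|h_p|^2|\varphi_{\Pn}(p\omega_j)|^2$. For $p\neq0$ and $v\in\bb R^d$,
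\[
\E\,|\varphi_{\Pn}(p\omega_j)|^2e^{v^\top\omega_j}=e^{\|v\|^2/2}\iint e^{\im pv^\top(x-x')}\kappa(p(x-x'))\ud\Pn(x)\ud\Pn(x')\leq\sigma^2e^{\|v\|^2/2},
\]
because $\kappa$ is positive and radially decreasing. So Lemma~\ref{lem:sums}(ii) of App.~\ref{app:sums} applies to $Z_j/C_f$, and gives \eqref{eq:field}.

Lemma~\ref{lem:sums}(i), with the multipliers $1$, $Z_j/C_f$ and $\varphi_{\Pn}(\omega_j)$, gives \eqref{eq:kernel} and the first two bounds of \eqref{eq:crude}. The last bound is Hoeffding's inequality for the variables $|\varphi_{\Pn}(\omega_j)|^2\in[0,1]$, whose mean is $\sigma^2$. For $C_0$ large, each of these five events fails with probability at most $\delta/10$.
\end{proof}

\subsection{From sketch distances to centroid errors}

Let $\Q,\Q'\in\G_K$. Link an atom $c$ of $\Q$ with an atom $c'$ of $\Q'$ when $\|c-c'\|<\Delta/3$. Each atom has at most one link, so $\nu=\Q'-\Q$ is a sum of at most $2K$ \emph{dipoles} $\nu_l=\alpha'\delta_{c'}-\alpha\delta_c$. An unlinked atom forms a dipole with $c=c'$ and one zero weight. To each dipole we attach the segment $I_l=[c,c']$ and the size
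\[
s_l=|\alpha-\alpha'|+\min(\alpha,\alpha')\min(1,\|c-c'\|).
\]
Distinct segments are at least $\Delta/3$ apart. This is clear for two unlinked atoms. In the other cases the two segments contain atoms of the same mixture, which are $\Delta$ apart, and both segments are shorter than $\Delta/3$.

\begin{lemma}\label{lem:dipoles}
Assume \eqref{eq:kernel}, and let $t=\|\A\nu\|$.
\begin{itemize}
\item[(i)] We have $\sum_ls_l^2\leq4t^2$ and $\sum_ls_l\leq3\sqrt K\,t$.
\item[(ii)] If $|\chi|\leq\lambda$ and $\chi$ is $\lambda$-Lipschitz on each $I_l$, then $|\int\chi\ud\nu|\leq6\sqrt K\lambda t$.
\item[(iii)] Let $\Q$ be balanced and $\Q'=\cl P_\theta$. Then $\risk(\theta;\Q)\leq512R^2Kt^2$. If $t<1/(8K)$, then all atoms are linked, all segments are shorter than $1$, and $\risk(\theta;\Q)\leq128Kt^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\nu_l$ as $\min(\alpha,\alpha')(\delta_{c'}-\delta_c)$ plus a multiple of one Dirac. For $\chi$ as in (ii), this gives
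\begin{equation}\label{eq:onedipole}
\Big|\int\chi\ud\nu_l\Big|\leq2\lambda s_l .
\end{equation}
For $\|y\|\geq\Delta/3$, the function $\kappa$ and its first two derivatives have norm at most $(1+\|y\|^2)\kappa(y)\leq\mu/2$. By \eqref{eq:kernel} and \eqref{eq:onedipole}, every $x\in R\bb B$ at distance at least $\Delta/3$ from $I_l$ satisfies
\begin{equation}\label{eq:far}
|\kappa_m*\nu_l(x)|\leq2\mu s_l,\qquad\|\nabla(\kappa_m*\nu_l)(x)\|\leq2\mu s_l .
\end{equation}
Using \eqref{eq:onedipole} once more for the cross terms, and computing the diagonal terms directly, we get
\begin{equation}\label{eq:gram}
|\re\langle\A\nu_l,\A\nu_{l'}\rangle|\leq4\mu s_ls_{l'}\quad(l\neq l'),\qquad
\|\A\nu_l\|^2=(\alpha-\alpha')^2+2\alpha\alpha'(1-\kappa_m(c-c')).
\end{equation}
The function $\kappa_m-\kappa$ and its gradient vanish at $0$, so $|\kappa_m-\kappa|(y)\leq\frac\mu2\min(1,\|y\|^2)$ on $2R\bb B$. Also $1-\kappa(y)\geq(1-e^{-1/2})\min(1,\|y\|^2)$. Hence $1-\kappa_m(y)\geq\frac14\min(1,\|y\|^2)$, and Cauchy--Schwarz gives $\|\A\nu_l\|^2\geq s_l^2/3$. Therefore $t^2\geq(\frac13-8\mu K)\sum_ls_l^2\geq\frac14\sum_ls_l^2$. This proves (i), and (ii) follows from \eqref{eq:onedipole}.

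For (iii), let $c$ be an atom of $\Q$, belonging to $\nu_l$. If $s_l<1/(4K)$, then $c$ is linked, $\min(\alpha,\alpha')\geq1/(4K)$, and so $\|c-c'\|\leq4Ks_l<1$. Otherwise, the distance from $c$ to the centroids of $\theta$ is at most $2R\leq8RKs_l$. Summing the squared distances with weights at most $2/K$ gives the first bound. If $t<1/(8K)$, then (i) shows that only the first case occurs. The $K$ atoms of $\Q$ then use up all the atoms of $\Q'$, and the second bound follows.
\end{proof}

\subsection{Rates for free and balanced weights}

\begin{theorem}\label{thm:kmeans}
Fix a dataset in $\bb R^d$, let Assumption~\ref{as:km} hold, and set $H=d\log(eR)+\log(1/\delta)$. With probability at least $1-\delta$, the LRIP holds with a constant $\gamma\leq24R^2\sqrt K$, and
\begin{align}
\exc&\leq\eta+CC_fR^2K\Big(\sigma\sqrt{H/m}+H/m\Big),\label{eq:free}\\
\exc&\leq\eta(\Q)+CC_f^2\,\frac{K(d+\log(K/\delta))}m\qquad\text{for every balanced }\Q\in\G.\label{eq:balanced}
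\end{align}
In particular, for a model with equal weights $1/K$, \eqref{eq:balanced} holds with $\eta$ in place of $\eta(\Q)$.
\end{theorem}
\begin{proof}
We work on the event $E$. On $R\bb B$ the loss is bounded by $4R^2$ and is $4R$-Lipschitz, so Lemma~\ref{lem:dipoles}(ii) gives the LRIP. Applied to $g$, it gives the rLPD with error $6\sqrt K\|g\|_{1,R\bb B}$. Then \eqref{eq:free} follows from \eqref{eq:field} and Prop.~\ref{prop:generic}(i).

For \eqref{eq:balanced}, consider the deterministic set $T=\{y\in R\bb B:\kappa*\Pn(y)\geq0.4/K\}$. If $T$ can be covered by $K$ balls of radius $2$, fix such a cover, and let $U_1,\dots,U_K$ be the concentric balls of radius $3$. In that case we also require \eqref{eq:field} on each $U_k$ with $\delta'=\delta/(2K)$. The total failure probability is at most $\delta$.

Let $\Q\in\G$ be balanced, and take $\nu,t,b$ as in Lemma~\ref{lem:basic}. By \eqref{eq:exact}, it is enough to bound $\risk(\sol;\Q)$ when $t>4b$. Then \eqref{eq:basic} gives $t^2\leq4\int g\ud\nu$, so that
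\begin{equation}\label{eq:boot}
4b<t\leq24\sqrt K\max_l\|g\|_{1,I_l}.
\end{equation}
We use this inequality three times.

\emph{Step 1: $\sigma$ is small.} By \eqref{eq:crude} and \eqref{eq:boot}, $b\leq6c_0/\sqrt K$. Also $\|\A\Q\|^2\leq\sum_k\alpha_k^2+\mu\leq(2+c_0)/K$. Hence $\sigma^2\leq(b+\|\A\Q\|)^2+1/K\leq4/K$.

\emph{Step 2: the segments lie in the balls $U_k$.} With $\sigma\leq2/\sqrt K$, \eqref{eq:field} gives $\|g\|_{1,R\bb B}\leq CC_f\sqrt{H/(Km)}\leq\mu/\sqrt K$. By \eqref{eq:boot}, $b\leq6\mu$ and $t\leq24\mu<1/(8K)$. So all atoms are linked, by segments shorter than $1$. Since $|\kappa_m*(\Pn-\Q)|\leq b$, the bounds \eqref{eq:kernel} and \eqref{eq:crude} give
\[
|\kappa*\Pn-\kappa*\Q|\leq8\mu\leq0.008/K\qquad\text{on }R\bb B .
\]
At an atom of $\Q$ we have $\kappa*\Q\geq0.5/K$, so these atoms lie in $T$. At distance at least $2$ from all of them, $\kappa*\Q\leq2e^{-2}/K+\mu<0.28/K$. So $T$ can indeed be covered by $K$ balls of radius $2$. The $U_k$ are thus defined, and each $I_l$ lies in one of them.

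\emph{Step 3: conclusion.} Let $H_1=d+\log(K/\delta)$, and note that $H_1\leq m/K$. By Step 1, $\|g\|_{1,U_k}\leq CC_f\sqrt{H_1/(Km)}$ for each $k$. Then \eqref{eq:boot} gives $t\leq CC_f\sqrt{H_1/m}$, and Lemma~\ref{lem:dipoles}(iii) gives $\risk(\sol;\Q)\leq CC_f^2KH_1/m$.
\end{proof}

Note that \eqref{eq:balanced} also applies when the decoder optimizes the weights. The rate $1/m$ persists uniformly over datasets, with a larger factor.

\begin{corollary}\label{cor:fast}
Let Assumption~\ref{as:km} hold, let $f$ be mean Lipschitz, and let $\Sigma$ be a box that contains the admissible centroids. Take $L$ as in Cor.~\ref{cor:mixtures}, with $S=0$. With probability at least $1-2\delta$, for all datasets in $\Sigma$ and all balanced $\Q\in\G$,
\[
\exc\leq\eta(\Q)+CC_f^2R^2K\,\frac{Kd\log(1+mL_hL)+\log(2/\delta)}m .
\]
\end{corollary}
\begin{proof}
The event \eqref{eq:kernel} does not involve the dataset. On it, the LRIP holds, and Prop.~\ref{prop:generic}(ii) applies with $\beta=512R^2K$. Take $\epsilon$ from Thm.~\ref{thm:general}(b), with the entropies computed in the proof of Cor.~\ref{cor:mixtures}.
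\end{proof}

\section{Matching lower bounds}\label{sec:lower}

In this section $f=q$, and Assumption~\ref{as:km} holds with $\delta=1/100$. We take $\Po\in\G$ with rational weights, and a dataset with $\Pn=\Po$. Then $\eta=0$ and $\exc=\risk(\sol;\Po)$, so the whole excess risk is due to quantization. The decoder \eqref{eq:acl} minimizes
\[
F(\Q)=\|\A(\Q-\Po)\|^2-2\int g\ud(\Q-\Po)\qquad\text{over }\Q\in\G .
\]

\subsection{Equal weights}

Here the gradient of $g$ displaces the centroids, whatever their configuration.

\begin{theorem}\label{thm:lowerequal}
Let $\G$ consist of the mixtures in $\G_K$ with weights $1/K$ and atoms in a compact set $\Sigma\subset R\bb B$. Let $\Po=\frac1K\sum_k\delta_{x_k}$, where the $x_k$ are $(\Delta+2)$-separated and $x_k+\bb B\subset\Sigma$. With probability at least $1/20$,
\[
\exc\geq c\,Kd/m .
\]
\end{theorem}
\begin{proof}
We work on $E$. For $v=(v_k)\in\bb R^{Kd}$ with all $\|v_k\|\leq1/K$, let $\Q_v=\frac1K\sum_k\delta_{x_k+Kv_k}\in\G$. The dipoles of $\Q_v-\Po$ have sizes $\|v_k\|$. By Lemma~\ref{lem:dipoles}(i), \eqref{eq:gram} and the bound $1-\kappa_m(y)\leq\frac{1+\mu}2\|y\|^2$,
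\[
\tfrac14\|v\|^2\leq\|\A(\Q_v-\Po)\|^2\leq(1+5c_0)\|v\|^2 .
\]
Let $X=(\nabla g(x_k))_k\in\bb R^{Kd}$. Taylor's formula and \eqref{eq:crude} give $|\int g\ud(\Q_v-\Po)-\langle X,v\rangle|\leq\frac{c_0}2\|v\|^2$. Hence
\[
-2\|X\|\,\|v\|\leq F(\Q_v)\leq2\|v\|^2-2\langle X,v\rangle .
\]
The choice $v=X/2$ is admissible by \eqref{eq:crude}, so $F(\cl P_{\sol})\leq-\|X\|^2/2$.

Steps 1 and 2 in the proof of Thm.~\ref{thm:kmeans}, with $\Q=\Po$ and $b=0$, show that $t<1/(8K)$ on $E$. By Lemma~\ref{lem:dipoles}(iii), $\cl P_{\sol}=\Q_{\widehat v}$ for an admissible $\widehat v$. It follows that $\|\widehat v\|\geq\|X\|/4$, and
\[
\exc=K\|\widehat v\|^2\geq K\|X\|^2/16 .
\]
By Lemma~\ref{lem:gradient} of App.~\ref{app:q}, $\|X\|^2\geq d/(400m)$ with probability at least $1/16$. Finally, $E$ fails with probability at most $1/200$.
\end{proof}

\subsection{Free weights}

Here the mechanism is different. The decoder gives up light clusters in order to place centroids on the peaks of $g$. To find such peaks we use Talagrand's minoration for Bernoulli processes \cite[Thm.~2.7]{BL}. It states that if $N$ vectors $\tau\in[-1,1]^m$ have mutual distances at least $a$, and the $\varepsilon_j$ are independent uniform signs, then
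\begin{equation}\label{eq:sudakov}
\E\max_\tau\sum_j\varepsilon_j\tau_j\geq c\min\{a\sqrt{\log N},a^2\}.
\end{equation}

\begin{theorem}\label{thm:lowerfree}
Let $2\leq K\leq e^d$ and $R\geq\Delta^2$. There are a finite subset $\Sigma_0$ of the cube $U=[-R/\sqrt d,R/\sqrt d]^d$ and a mixture $\Po\in\G_K$ supported in $\Sigma_0$ with the following property. Let $\Sigma$ be compact with $\Sigma_0\subset\Sigma\subset R\bb B$, and let $\G$ consist of all mixtures in $\G_K$ supported in $\Sigma$. With probability at least $9/10$,
\[
\exc\geq cK\sqrt{\frac{d\log R}m},\qquad\text{and}\qquad \exc\geq cR^2K\sqrt{\frac{d\log R}m}\quad\text{if }\Sigma=\Sigma_0 .
\]
\end{theorem}
\begin{proof}
Let $\lambda=\sqrt{d\log R/m}$. By taking $C_0$ large, we can make $R$ as large and $K\lambda$ as small as needed.

\emph{Step 1: the sites.} A ball of radius $r$ has volume at most $(2\pi e/d)^{d/2}r^d$, so it covers at most a fraction $(3r/R)^d$ of $U$. Hence $K\leq e^d$ balls of radius $R/20$ cover at most half of $U$. We can thus pick $x_0=0,x_1,\dots,x_{K-1}\in U$ at mutual distances at least $R/20\geq\Delta$.

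Let $\cl D$ be a maximal $3\Delta$-separated subset of the points of $U$ at distance at least $R/20$ from all the $x_k$. The same volume bound gives $|\cl D|\geq\frac12(R/(9\Delta))^d\geq\frac12(\sqrt R/9)^d$. Split $\cl D$ into $K+1$ parts $\cl D_i$ with at least $R^{d/4}$ points each. Set $\Sigma_0=\cl D\cup\{x_0,\dots,x_{K-1}\}$.

\emph{Step 2: high peaks.} Let $g_0(y)=\frac1m\sum_j\re(\rho(\xi_j)e^{-\im\omega_j^\top y})$ be the distortion field of $\delta_0$. Condition on frequencies that satisfy \eqref{eq:kernel}. For distinct $u,u'\in\cl D$,
\[
\frac1m\sum_j(\sin\omega_j^\top u-\sin\omega_j^\top u')^2=1-\frac{\kappa_m(2u)+\kappa_m(2u')}2-\kappa_m(u-u')+\kappa_m(u+u')\geq1-3\mu\geq\frac12 .
\]
By App.~\ref{app:q}, the signs $\varepsilon_j=\sign(\imag\rho(\xi_j))$ are uniform and $\E[\rho(\xi_j)\mid\varepsilon_j]=\im(\sqrt2-1)\varepsilon_j$. Jensen's inequality and \eqref{eq:sudakov} give
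\[
\E_\xi\max_{u\in\cl D_i}g_0(u)\geq\frac{\sqrt2-1}m\,\E_\varepsilon\max_{u\in\cl D_i}\sum_j\varepsilon_j\sin(\omega_j^\top u)\geq3c_1\lambda,
\]
with an absolute constant $c_1$. Changing one $\xi_j$ changes the maximum by at most $2C_q/m$. We apply the bounded differences inequality and a union bound over the $K+1\leq2e^d$ parts. With probability at least $0.99$, all these maxima are at least $3c_1\lambda-C\sqrt{d/m}\geq2c_1\lambda$.

\emph{Step 3: the distribution.} Choose a rational $w\in[c_1\lambda/16,c_1\lambda/8]$, let $\zeta=(K-1)w$, and set
\[
\Po=(1-\zeta)\delta_0+w\sum_{k=1}^{K-1}\delta_{x_k}.
\]
Its distortion field is $g=(1-\zeta)g_0+\zeta g_1$, where $g_1$ is the field of the uniform distribution on $x_1,\dots,x_{K-1}$. By \eqref{eq:field}, with probability at least $0.97$, both $\|g_0\|_{1,R\bb B}$ and $\|g_1\|_{1,R\bb B}$ are at most $C_1\lambda$, and $|g|\leq C\sqrt{d/m}$ on every ball $x_k+\bb B$. Here $C_1$ is an absolute constant. In particular $|g-g_0|\leq2C_1\zeta\lambda\leq c_1\lambda$ on $R\bb B$. Altogether, with probability at least $9/10$, \eqref{eq:kernel} holds and
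\begin{equation}\label{eq:peaks}
\|g\|_{1,R\bb B}\leq C_1\lambda,\qquad \max_{\cl D_i}g\geq c_1\lambda\ \text{ for all }i,\qquad \sup_{x_k+\bb B}|g|\leq c_1\lambda/8\ \text{ for all }k .
\end{equation}
Neither $c_1$ nor $C_1$ depends on $c_0$, so we may assume that $288c_0C_1\leq c_1$.

\emph{Step 4: an exchange argument.} Let $\nu=\cl P_{\sol}-\Po$. By \eqref{eq:basic} with $b=0$ and Lemma~\ref{lem:dipoles}, we have $\|\A\nu\|\leq12\sqrt KC_1\lambda$ and $\sum_ls_l\leq36KC_1\lambda$.

Suppose that $\sol$ has a centroid $y$, of weight $\alpha>0$, with $\|y-x_k\|\leq1$ for some $k\geq1$. The $K+1$ peaks in \eqref{eq:peaks} are $3\Delta$-separated, so one of them, say $u$, is at distance at least $\Delta$ from all centroids of $\sol$. Moving the centroid $y$ to $u$ gives another element of $\G$. Let $\nu^\circ=\nu-\alpha\delta_y$. Since $\|\Phi(u)\|=\|\Phi(y)\|$, the move changes $F$ by
\[
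2\alpha\big[\kappa_m*\nu^\circ(u)-\kappa_m*\nu^\circ(y)-g(u)+g(y)\big],
\]
and this must be nonnegative.

The centroid $y$ is linked with $x_k$, so $\nu^\circ$ is the sum of $-w\delta_{x_k}$ and the other dipoles. Both $y$ and $u$ are at least $\Delta/3$ away from the segments of those dipoles. By \eqref{eq:far}, $|\kappa_m*\nu^\circ|\leq w+72c_0C_1\lambda$ at both points. Therefore
\[
g(u)-g(y)\leq2w+144c_0C_1\lambda\leq\tfrac34c_1\lambda,
\]
which contradicts \eqref{eq:peaks}.

So each of $x_1,\dots,x_{K-1}$ is at distance more than $1$ from all centroids, and $\exc\geq(K-1)w$. If $\Sigma=\Sigma_0$, that distance is at least $R/20$, and $\exc\geq(K-1)wR^2/400$.
\end{proof}

Hence, at constant confidence and for $d\geq\log K$, the last term of \eqref{eq:balanced} is optimal up to an absolute constant. So is the last term of \eqref{eq:free}, in the worst case over datasets and model sets, when $K\geq2$ and $R\geq\Delta^2$. When the centroids range over the full cube or ball, our upper and lower bounds for free weights differ only by the factor $R^2$. Thm.~\ref{thm:lowerfree} also shows that the term $\gamma\sqrt{Kd/m}$ of Cor.~\ref{cor:mixtures} is optimal up to the logarithm.

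\section{Conclusion}\label{sec:conclusion}

Measuring the distortion relative to the distance between models improves the ACL guarantee from $m^{-1/4}$ to $m^{-1/2}$, with no change to the scheme. For a fixed dataset it also removes the data domain from the analysis. For k-means with separated centroids, we determined the price of one-bit quantization. It decays as $m^{-1/2}$ when light clusters can be lost, and as $m^{-1}$ when the clusters are balanced.

Some limits should be kept in mind. The lower bounds concern the decoder \eqref{eq:acl} with independent dithers. They do not exclude better decoders, and Prop.~\ref{prop:strat} shows that other dithers can do better. We have no lower bound for GMM. Finally, as in earlier work on ACL, our guarantees apply to global minimizers of a nonconvex cost.

\appendices

\section{Uniform bounds for random Fourier sums}\label{app:sums}

We use two known results. The first is Bernstein's inequality \cite[Lem.~5.1]{Dirksen}. If $Y_1,\dots,Y_m$ are i.i.d., centered, and $\E|Y_j|^p\leq p!\,\sigma^2a^p$ for all integers $p\geq2$, then
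\[
\Big|\frac1m\sum_jY_j\Big|\leq Ca\big(\sigma\sqrt{u/m}+u/m\big)
\]
except with probability $2e^{-u}$.

The second is chaining with mixed tails \cite[Thm.~3.5]{Dirksen}, with the $\gamma$-functionals bounded by entropy integrals. Let $T\subset\bb R^N$ have diameter at most $4$, and let $(X_\tau)_{\tau\in T}$ be a continuous process. Suppose that, for all $\tau,\tau'$ and $u\geq0$, we have $|X_\tau-X_{\tau'}|\leq\|\tau-\tau'\|(a\sqrt u+bu)$ except with probability $2e^{-u}$. Then, for $\tau_0\in T$ and $u\geq1$, except with probability $e^{-u}$,
\begin{equation}\label{eq:chaining}
\sup_{\tau\in T}|X_\tau-X_{\tau_0}|\leq C\big(a\sqrt{N+u}+b(N+u)\big).
\end{equation}

\begin{lemma}\label{lem:sums}
Let $(\omega_j,Z_j)$ be i.i.d.\ copies of a pair $(\omega,Z)$ with $\omega\sim\cl N(0,I_d)$ and $|Z|\leq1$. Let
\[
G(y)=\frac1m\sum_j\re(Z_je^{-\im\omega_j^\top y})-\E\re(Ze^{-\im\omega^\top y}).
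\]
Let $U$ be a ball of radius $r\geq1$, and let $H=d\log(er)+\log(1/\delta)$. Each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] If $m\geq H+d\log m$, then $\|G\|_{2,U}\leq C\sqrt{(H+d\log m)/m}$.
\item[(ii)] If $\E|Z|^2e^{v^\top\omega}\leq\sigma^2e^{\|v\|^2/2}$ for all $v\in\bb R^d$, then $\|G\|_{1,U}\leq C(\sigma\sqrt{H/m}+H/m)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Fix $y$ and a unit vector $v$. For $k\leq2$, the $k$-th derivative of $G$ at $y$ along $v$ is an average of centered variables bounded by $|v^\top\omega_j|^k+1$. Bernstein's inequality applies with $\sigma=1$ and $a=C$. Take a union bound over a $1/m$-net of $U$, with at most $(3mr)^d$ points, and a $1/4$-net of the sphere, with at most $9^d$ points. The latter net determines the norms of vectors and symmetric matrices up to a factor $2$. This gives the claim on the net of $U$.

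Since $m\geq d+\log(1/\delta)$, we have $\|\Omega\|\leq C\sqrt m$ except with probability $\delta/2$ \cite[Thm.~4.4.5]{HDP}. Then $\frac1m\sum_j|v^\top\omega_j|^k\leq C\sqrt m$ for all unit $v$ and $k\leq3$. So the derivatives of $G$ up to order three are bounded by $C\sqrt m$, and passing from the net to $U$ costs at most $C/\sqrt m$.

(ii) For an integer $p\geq1$ and $x\in\bb R$, we have $x^{2p}\leq(2p/e^2)^p(e^{\sqrt{2p}\,x}+e^{-\sqrt{2p}\,x})$. The hypothesis thus gives
\begin{equation}\label{eq:moments}
\E|Z|^2\leq\sigma^2,\qquad \E|Z|^2(v^\top\omega)^{2p}\leq2\sigma^2(2p/e)^p\leq2^{p+1}p!\,\sigma^2\quad\text{for }\|v\|\leq1 .
\end{equation}
Let $\tau=(y,s,v)$, with $y$ in a given ball of radius $1$, $|s|\leq1$ and $\|v\|\leq1$. Set $X_\tau=sG(y)+v^\top\nabla G(y)$. This is the centered average of copies of $Y_\tau=\re\big(Ze^{-\im\omega^\top y}(s-\im v^\top\omega)\big)$, and
\[
|Y_\tau-Y_{\tau'}|\leq|Z|\Big(|s-s'|+|(v-v')^\top\omega|+(1+|v'^\top\omega|)\,|(y-y')^\top\omega|\Big).
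\]
For $p\geq2$ we use $|Z|^p\leq|Z|^2$, the inequality $2|xx'|^p\leq x^{2p}+x'^{2p}$, and \eqref{eq:moments}. They give $\E|Y_\tau-Y_{\tau'}|^p\leq p!\,\sigma^2(C\|\tau-\tau'\|)^p$, and centering only changes $C$.

By Bernstein's inequality, \eqref{eq:chaining} applies with $N=2d+1$, $a=C\sigma/\sqrt m$ and $b=C/m$. Take $\tau_0=(y,0,0)$, so that $X_{\tau_0}=0$. To conclude, cover $U$ by at most $(3r)^d$ balls of radius $1$, and take $u=d\log(3r)+\log(1/\delta)$.
\end{proof}

\section{Constants of the one-bit quantizer}\label{app:q}

We have $q(t)=\frac4\pi\sum_{p\equiv1\,(\mathrm{mod}\,4)}e^{\im pt}/p$. So $h_p=1/p$ if $p\equiv1\pmod4$ and $p\neq1$, and $h_p=0$ otherwise. This gives
\begin{equation}\label{eq:sums}
\sum_ph_p^2=\frac{\pi^2}8-1>0.233,\qquad \sum_p|h_ph_{2-p}|=\sum_{k\neq0}\frac1{16k^2-1}=1-\frac\pi4<0.215 .
\end{equation}
Away from its jumps, $\rho(t)=\frac\pi{2\sqrt2}e^{-\im u}-1$, where $u=(t\bmod\frac\pi2)-\frac\pi4$. With the convention $\sign(0)=1$, it follows that $V_q=\sqrt2\,\pi(\frac\pi2+\sqrt2)<14$.

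If $\xi$ is uniform, then $u$ is uniform on $(-\frac\pi4,\frac\pi4)$, and $\varepsilon=\sign(\imag\rho(\xi))=-\sign(u)$ is a uniform sign. Since $\E\cos u=2\sqrt2/\pi$ and $\E|\sin u|=\frac4\pi(1-\frac1{\sqrt2})$, we get $\E[\rho(\xi)\mid\varepsilon]=\im(\sqrt2-1)\varepsilon$.

\begin{lemma}\label{lem:gradient}
In the setting of Thm.~\ref{thm:lowerequal}, the vector $X=(\nabla g(x_k))_k$ satisfies $\|X\|^2\geq d/(400m)$ with probability at least $1/16$.
\end{lemma}
\begin{proof}
Write $(\omega,Z)$ for $(\omega_1,Z_1)$. Then $X$ is the average of $m$ independent copies of the centered vector $V=(\omega\imag Y_k)_{k\leq K}$, where $Y_k=Ze^{-\im\omega^\top x_k}$.

Let $\psi(y)=\E\|\omega\|^2e^{\im\omega^\top y}=-\operatorname{tr}\nabla^2\kappa(y)$. We have $|\psi|\leq\psi(0)=d$, and $|\psi(y)|\leq d\mu$ for $\|y\|\geq\Delta/3$. Expand $Z=\sum_ph_pe^{\im(p-1)\xi_1}\varphi_{\Po}(p\omega)$ and integrate over $\xi_1$. This gives
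\begin{align*}
\E\|\omega\|^2|Y_k|^2&=\sum_ph_p^2\,\frac1{K^2}\sum_{l,l'}\psi\big(p(x_l-x_{l'})\big),\\
\E\|\omega\|^2Y_k^2&=\sum_ph_ph_{2-p}\,\frac1{K^2}\sum_{l,l'}\psi\big(px_l+(2-p)x_{l'}-2x_k\big).
\end{align*}
In the first line, each average over $l,l'$ is at least $(1-c_0)d/K$. In the second, for given $p$ and $l$, the arguments of $\psi$ are $\Delta$-separated as $l'$ varies. At most one of them has norm below $\Delta/3$, so each average has modulus at most $(1+c_0)d/K$. From \eqref{eq:sums} and $(\imag Y_k)^2=\frac12(|Y_k|^2-\re Y_k^2)$, we obtain
\[
\E\|V\|^2\geq\tfrac d2\big(0.233(1-c_0)-0.215(1+c_0)\big)\geq d/200 .
\]
Moreover $\|V\|^2\leq KC_q^2\|\omega\|^2$, so $\E\|V\|^4\leq3C_q^4K^2d^2\leq m(\E\|V\|^2)^2$ for $C_0$ large. Hence $\E\|X\|^2=\E\|V\|^2/m\geq d/(200m)$, and
\[
\E\|X\|^4\leq3(\E\|X\|^2)^2+\E\|V\|^4/m^3\leq4(\E\|X\|^2)^2 .
\]
The Paley--Zygmund inequality gives $\|X\|^2\geq\frac12\E\|X\|^2$ with probability at least $1/16$.
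\end{proof}

\end{document}
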